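# Doubly Logarithmic Width for Exact In-Context Gradient Descent with Looped Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How wide must a looped Transformer be to perform $k$ gradient-descent updates in logarithmically many loops? Linear attention computes the endpoint exactly in depth $\Theta(\log k)$, but the known construction selects its layers from the binary digits of $k$. We show that a single linear-attention layer, repeated $O(\log K)$ times, reaches every horizon $k\le K$ with $O(\log\log K)$ additional coordinates. This width is optimal among networks that advance by a fixed set of rules, such as stepping and doubling. For these networks we determine the tradeoff at smaller width $W$. The number of loops is $(\log K)^{1+\Theta(1/W)}$, up to constant factors, until $W$ falls to order $\log^*K$. Below that order it is nearly linear in $K$. We also classify the sequences of iterates that a looped network can visit when it runs forever.

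## 1 Introduction

A linear-attention layer can perform one update of gradient descent (GD) on a regression problem given in its prompt [von Oswald et al., 2023]. Every update has the same form, so one layer repeated $k$ times performs $k$ updates [Gatmiry et al., 2024, Chen et al., 2025]. In these constructions, weight sharing is free.

Li et al. [2026] reduced the depth to the optimal $\Theta(\log k)$. Their network contains layers that double the update count and layers that increment it, ordered by the binary expansion of $k$. They extend their lower bound to looped networks and leave achievability under weight sharing open. A looped network has to keep the order of these operations in its activations and read it back exactly, using only sums and products. *How much width does a looped network need to read its own update count?*

**Our result.** Logarithmic depth survives weight sharing at an additional width of $O(\log\log K)$, where $K$ bounds the update count. Any narrower network that runs such a chain is slower by more than a constant factor. The slowdown stays polylogarithmic down to width $\Theta(\log^*K)$, and then almost all of the speedup over sequential GD disappears.

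The construction packs digits into roots of unity and unpacks them by squaring, at many time scales in parallel. The lower bound shows that every time scale costs a dimension. A state that executes valid operations for a long time lies in a nested sequence of algebraic varieties. If the dimension does not drop between two scales, the operations over the longer scale have a short description, which most binary expansions lack.

**Contributions.**

❶ **One layer for all horizons.** We construct a layer that computes every GD endpoint up to $K$ in $O(\log K)$ loops. Its weights do not depend on the horizon. Storing one digit per coordinate would take exponentially more additional width.

❷ **Matching lower bounds.** We bound the number of exact instruction sequences that polynomial dynamics can generate in a given dimension. The bounds allow arbitrarily many heads and arbitrary real weights chosen separately for each horizon.

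❸ **A classification of clocks.** A looped network can display GD iterates $k_1,k_2,\dots$ forever exactly when $k_t=u^\top M^{t-1}v$ for nonnegative integer $u,M,v$.

## 2 Background and Motivation

### 2.1 Background

**Loops as optimizer steps.** Fu et al. [2024] match each layer of a trained Transformer with the optimizer step that it most resembles, and find an exponential trend for GD. Our clocks are the exact version of this matching. General looped simulations obtain their control flow from nonpolynomial components such as ReLU blocks [Giannou et al., 2023, Saunshi et al., 2025]. With a piecewise linear activation, one real coordinate is a stack whose digits can be read in constant time [Siegelmann and Sontag, 1995]. Our lower bounds therefore concern the cost of reading digits, since storing them is cheap.

**Reading digits by squaring.** We use the digit extraction of Pohlig and Hellman [1978], applied to complex roots of unity. Its scheduling adapts pebbling methods for hash chains [Jakobsson, 2002, Coppersmith and Jakobsson, 2002, Sella, 2003]. Lower bounds in that literature concern pebbling strategies. Ours allows any polynomial mechanism.

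**Polynomial dynamics.** Novikov and Yakovenko [1999] bound how long an orbit of a dimension-preserving polynomial map can stay on a variety before leaving. Bell, Ghioca and Tucker [2015, Remark 4.2] describe a related induction using Bézout's theorem. Lemma 11 is a tool of this kind. Bell, Chen and Hossain [2021] show that a dynamical sequence in a finitely generated multiplicative group has linearly recurrent exponents along arithmetic progressions. Our classification builds on their idea and adds the positivity that makes the condition sufficient.

### 2.2 The Gap and Our Motivation

**The gap.** Looping an increment layer reaches every horizon slowly. Looping a doubling layer is fast but reaches only powers of two. The degree bound $k\le 3^{LT}$ for $T$ loops of $L$ layers [Li et al., 2026] does not distinguish shared from unshared weights.

**Our motivation.** Weight sharing is the usual way to model an iterative algorithm inside a Transformer. We want to know whether the logarithmic depth law holds in that model, and which resource pays for it.

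## 3 The Clock of a Looped Network

### 3.1 Task and Architecture

**Task family.** Fix a dimension $d$ and a step size $\eta>0$. An instance is a positive-definite $\Sigma$ and a vector $g$. GD starts at $w_0=0$ and sets $w_{k+1}=Aw_k+\eta g$, where $A=I-\eta\Sigma$. In homogeneous coordinates,

$$B=\begin{pmatrix}A&\eta g\\0&1\end{pmatrix},\qquad B^k=\begin{pmatrix}A^k&w_k\\0&1\end{pmatrix}.\tag{1}$$

**Network architecture.** We use the attention-only model of Li et al. [2026]. A layer with $H$ heads acts on $n$ tokens in $\mathbb R^W$ by

$$z_i\leftarrow z_i+\sum_{h=1}^H\sum_{j=1}^n V_hz_j\,\big(z_j^\top M_hz_i\big),\tag{2}$$

where $M_h$ combines the key and query matrices. A *looped network* consists of an affine encoding of $(\Sigma,g)$, a block of $L$ layers that is applied repeatedly, and a linear readout from one token. Logarithms have base two. Set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and let $\log^*K$ be the least $j$ with $\operatorname{tow}(j)\ge K$.

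### 3.2 Clocks and Rules

A network *tracks GD* for $T$ loops if there are integers $k_1,\dots,k_T\ge0$ such that, on every instance, its readout after loop $t$ is $w_{k_t}$. We call $(k_t)$ its *clock* and say that it *reaches* the horizon $k_T$.

A *rule set* $\mathcal A$ is a finite set of maps $k\mapsto ak+b$ with integers $a\ge1$ and $b\ge0$. We assume that it contains the *binary rules*

$$k\mapsto k,\qquad k\mapsto k+1,\qquad k\mapsto 2k.$$

A tracking network *follows* $\mathcal A$ if each $k_{t+1}$ arises from $k_t$ by a rule in $\mathcal A$, starting from $k_0=0$. Both definitions constrain only the readout.

**Problem 1 (Loop complexity at a given width).** Fix $d,\eta,L,\mathcal A$ and $n\ge d+1$. Determine the least $T=T^*(K,W)$ such that every horizon $k\le K$ is reached within $T$ loops by some network of width $W$ that follows $\mathcal A$. The encoding, weights and head count may depend on $k$.

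The constants $c,C>0$ below depend only on these fixed data.

## 4 The Width Cost of Weight Sharing

### 4.1 Running the Binary Chain in One Layer

**Theorem 2 (Construction).** *Let $K,q\ge2$ be integers and put $S=1+\log\log K/\log q+\log^*q$. There is a single layer with*

$$n=d+1,\qquad W=5(d+1)+O(S),\qquad H=d+O(S)$$

*that follows the binary rules and reaches any $k\le K$ within $O(q^4\log K)$ loops. The readout then stays at $w_k$. The horizon enters only through $O(S)$ initial coordinates of one token. The implied constants are absolute.*

Taking $q=2$ gives $O(\log K)$ loops at width $5(d+1)+O(\log\log K)$.

*Proof sketch.* Two roots of unity encode an interval of digits. Squaring deletes the last digit of the interval, and one multiplication deletes the first digit once it is known. An interval of length one can be read directly. We keep two intervals for each scale $q^\ell$, so that the next digit is always ready. One token runs this program by attending to itself, and it gates the heads that update (1). Appendix A gives the details. □

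### 4.2 Loops Required at a Given Width

**Theorem 3 (Reading-speed lower bound).** *Suppose networks of width $W$ that follow $\mathcal A$ reach $K$ distinct horizons within $T$ loops. Then*

$$\log K\le C\left(T^{1-1/(6nW)}+W^C\sqrt T\right).$$

*Proof sketch.* States that obey the rules for $Q^j$ loops lie in an algebraic set. Follow nested components of these sets through a given state. Their dimension can drop at most $nW$ times, so at some scale the component does not change. That component is described by $O(Q^j)$ bits and determines $Q^{j+1}$ rules. The whole sequence of rules therefore compresses by a factor of order $Q$. A separate argument accounts for the choice of weights (Appendix B.2). □

The next bound needs no rule set.

**Theorem 4 (Bounded speedup at fixed width).** *All tracking networks of width $W$ together reach at most $\operatorname{tow}(CW)\,T$ horizons within $T$ loops.*

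At fixed width, a typical horizon thus needs linearly many loops. The reason is that a bounded initial segment of a clock determines the rest (Appendix B.3).

**Corollary 5 (Width and loop tradeoff).** *For all large $K$,*

$$T^*(K,W)\ge K/\log\log K\qquad\text{if } W\le c\log^*K,$$

$$c(\log K)^{1+c/W}\le T^*(K,W)\le C(\log K)^{1+C/W}\qquad\text{if } C\log^*K\le W\le\log\log K.$$

*Moreover, $T^*(K,W)=O(\log K)$ if and only if $W=\Omega(\log\log K)$.*

*Proof.* The first bound follows from Theorem 4 and $\operatorname{tow}(\log^*K-3)<\log\log K$.

Let $W\le\log\log K$. One of the two terms in Theorem 3 is at least $\log K/(2C)$. This gives $T\ge(\log K/2C)^{1+1/(6nW)}$ or $T\ge(\log K)^{3/2}$, and either implies the second lower bound.

For the upper bound, apply Theorem 2 with $q=\lceil(\log K)^{C'/W}\rceil$ and a large constant $C'$. Then $S\le 1+W/C'+\log^*K$, so the construction fits in width $W$. Pad it with zero coordinates, tokens and layers. The last statement follows from these bounds because $T^*$ is nonincreasing in $W$. □

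### 4.3 Clocks That Run Forever

A sequence is *$\mathbb N$-rational* if $k_t=u^\top M^{t-1}v$ for a matrix $M$ and vectors $u,v$ with nonnegative integer entries.

**Theorem 6 (Classification).** *A sequence $(k_t)_{t\ge1}$ is the clock of a looped network of some finite size if and only if it is $\mathbb N$-rational.*

Appendix C contains the proof. The squares, the Fibonacci numbers and the powers of three are clocks. The growth rate $\limsup k_t^{1/t}$ of a clock is an algebraic integer, so $\lfloor(3/2)^t\rfloor$ is not one. A linear recurrence is also insufficient. The dominant characteristic roots of an $\mathbb N$-rational sequence differ by roots of unity [Berstel, 1971], which excludes $(\operatorname{Re}(3+4\mathrm i)^t)^2$.

Table 1: Hypotheses of the results. Appendix D extends the first three rows to demonstration prompts.

| Networks | Result | Reference |
|---|---|---|
| One explicit layer | $O(\log K)$ loops at additional width $O(\log\log K)$ | Theorem 2 |
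| Following a rule set | Loop exponent $1+\Theta(1/W)$ | Corollary 5 |
| Tracking GD, $W\le c\log^*K$ | Nearly linear number of loops | Theorem 4 |
| Tracking GD forever | Exactly the $\mathbb N$-rational clocks | Theorem 6 |

## Limitations and Scope

Theorem 2 solves the endpoint problem with no condition on the network. The lower bounds use their hypotheses on intermediate readouts. We do not determine the least width when those readouts are unconstrained. All results assume exact real arithmetic, and the constructed activations need precision that grows with $K$. The lower bounds do not cover approximation or nonpolynomial blocks, and they treat the token count as fixed. We report no experiments and make no claim about training.

## 5 Conclusion

One shared linear-attention layer computes every GD endpoint in logarithmic depth. Running the binary chain at that speed takes width $\Theta(\log\log K)$, and running it in polylogarithmic depth takes width $\Theta(\log^*K)$. Polynomial degree sets the depth of the unshared computation. Under weight sharing, the dimension of the state also limits how fast the computation can be directed.

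## A Exact Construction by Roots of Unity

### A.1 Programs inside one layer

A *program* has complex registers, each stored as two real coordinates, and finitely many lines. Each line names its successor and has one of four types.

- It simultaneously assigns polynomials of degree at most two to some registers.
- It branches on a register that equals $0$ or $1$ whenever the line is executed.
- It issues the command DOUBLE or the command STEP.
- It halts, meaning that it is its own successor.

The *size* counts the registers, the lines and all individual assignments. An assignment with a bounded number of operations can be split into a bounded number of lines, and we do this without comment.

**Lemma 7 (Compilation).** *A program of size $S$ runs at one line per loop in a single layer with $n=d+1$, $W=5(d+1)+O(S)$ and $H=d+O(S)$. The readout is $w_k$, where $k$ starts at zero. DOUBLE and STEP replace $k$ by $2k$ and $k+1$ one loop after they are issued.*

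*Proof.* Token $i\in[d+1]$ holds five blocks in $\mathbb R^{d+1}$,

$$\big(e_i,\ Pe_i,\ (B-I)e_i,\ \beta e_i,\ \gamma e_i\big),\qquad P=B^k.$$

Initially $P=I$ and $\beta=\gamma=0$, so the encoding is affine. By (1), the second block of token $d+1$ contains $w_k$. That token also has a control block $y$, which is zero in the other tokens. It holds the constant one, copies of $\beta$ and $\gamma$, the registers, and the indicator vector $\pi$ of the current line.

Let $\beta'$ and $\gamma'$ be the sums of $\pi_a$ over the DOUBLE lines and the STEP lines, respectively. Use the following heads, with sender $j$ and receiver $i$.

| Head | Key | Query | Value |
|---|---|---|---|
| Double | $\beta e_j$ | $(P-I)e_i$ | $Pe_j$ into block 2 |
| Step | $\gamma e_j$ | $(B-I)e_i$ | $Pe_j$ into block 2 |
| Gate $l\in[d+1]$ | constant of $y$ | coordinate $l$ of block 1 | $(\beta'-\beta)e_l$ and $(\gamma'-\gamma)e_l$ into blocks 4 and 5 |

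Each entry is linear in its token. The first two heads add $\beta P(P-I)+\gamma P(B-I)$ to $P$. At most one gate equals one, so the result is $P$, $P^2$ or $PB$. The gate heads replace $(\beta,\gamma)$ by $(\beta',\gamma')$ in every token.

The control block must change by $\sum_a\pi_aQ_a(y)$. Here $Q_a$ is the change that line $a$ makes to the registers, to $\pi$ and to the copies of the gates. Each nonzero coordinate of $Q_a$ is a quadratic form $y^\top My$, because $y$ contains the constant one. Give it a head with score $y_j^\top My_i$ and value $\pi_a$. This head vanishes unless $i=j=d+1$. There are $O(S)$ such heads. □

**Lemma 8 (Counted repetition).** *For fixed $N\le q$, the instruction "repeat $N$ times" adds $O(\log^*q)$ to the size and $O(q)$ to the time of each iteration.*

*Proof.* No counter is needed for $N\le1$. Otherwise let $p=\lceil\log N\rceil<N$ and let $\omega$ be a primitive $2^p$-th root of unity. Start a counter at $x=\omega^{-N}$ and multiply it by $\omega$ after each iteration. It first equals one after $N$ iterations. The exit condition is the exact bit

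$$[x=1]=2^{-p}\sum_{j<2^p}x^j=\prod_{i<p}\frac{1+x^{2^i}}2 .$$

Compute it from $(f,v)=(1,x)$ by repeating $(f,v)\leftarrow(f(1+v)/2,\,v^2)$ exactly $p$ times, using the same construction recursively. There are at most $\log^*N$ levels, each of constant size. The overhead per iteration satisfies $\tau(N)\le O(p)+p\,\tau(p)$, which gives $\tau(N)=O(N)$. □

### A.2 Intervals of digits

Let $m\ge1$ be least with $R:=q^m\ge\lfloor\log K\rfloor+1$. Then $R=O(q\log K)$. Write $k$ in binary as $b_0\cdots b_{R-1}$, with the most significant digit first, and put $b_l=0$ for $l\ge R$. With $\mathbf e(x)=\exp(2\pi\mathrm ix)$, define

$$\Omega_{i,j}=\mathbf e(2^{i-j}),\qquad U_{i,j}=\mathbf e\Big(-\sum_{i\le l<j}b_l2^{l-j}\Big)\qquad(i\le j).$$

For $i<j$, substitution gives

$$(\Omega_{i,j-1},U_{i,j-1})=(\Omega_{i,j}^2,\ U_{i,j}^2),\tag{3}$$

$$(\Omega_{i+1,j},U_{i+1,j})=\big(\Omega_{i,j}^2,\ U_{i,j}(1-b_i+b_i\Omega_{i,j})\big),\tag{4}$$

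and $U_{i,i+2}^2=U_{i,i+1}=(-1)^{b_i}$.

The program reads $b_i$ in round $i$. A *pebble at $j$* in that round is a pair of registers holding $(\Omega_{i,j},U_{i,j})$. By (3), squaring moves a pebble one place to the left. By (4), knowing $b_i$ lets a pebble keep its place in the next round.

### A.3 The schedule

Use pebbles called *anchors*, at levels $0,\dots,m$, and *runners*, at levels $0,\dots,m-1$. Let $i_0,\dots,i_{m-1}$ be the base-$q$ digits of $i$, least significant first, and let $\zeta=\mathbf e(1/q)$. Put

$$a_\ell(i)=q^\ell\big(\lfloor i/q^\ell\rfloor+2\big),\qquad v_\ell(i)=2q-3-i_\ell\ge0.$$

Since $\lfloor i/q^\ell\rfloor=q\lfloor i/q^{\ell+1}\rfloor+i_\ell$, we have

$$a_{\ell+1}(i)-v_\ell(i)\,q^\ell=a_\ell(i)+q^\ell.\tag{5}$$

**Invariant.** At the start of round $i<R$:

- anchor $\ell$ is at $a_\ell(i)$;
- runner $\ell$ is at $a_{\ell+1}(i)-v_\ell(i)\,(i\bmod q^\ell)$;
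- a register $\kappa_\ell$ holds $\zeta^{i_\ell}$.

The encoding supplies these values for $i=0$. This is its only dependence on $k$.

**One round.**

1. Read $b_i=(1-U^2)/2$ from anchor $0$, which is at $i+2$. Issue DOUBLE, and then STEP if $b_i=1$.
2. Apply (4) to all pebbles in parallel.
3. Move each runner $\ell$ left by $v_\ell(i)$ places, in parallel. Compute all bits $f_\ell=[\zeta\kappa_\ell=1]$.
4. Visit the levels $\ell=0,1,\dots$ in order. At level $\ell$, copy runner $\ell$ to anchor $\ell$ and multiply $\kappa_\ell$ by $\zeta$.
   - If $f_\ell=0$, copy anchor $\ell+1$ to runner $\ell$ and end the round.
   - If $f_\ell=1$ and $\ell<m-1$, copy runner $\ell+1$ to runner $\ell$ and continue.
   - If $f_\ell=1$ and $\ell=m-1$, halt.

*Proof of Theorem 2.* By (5), every pebble stays at a position at least $i+2$ during round $i$, so (3) and (4) apply.

Level $\ell$ is visited exactly when $q^\ell$ divides $i+1$. In that case, (5) places its runner at $a_\ell(i)+q^\ell=a_\ell(i+1)$ after step 3, so the new anchor is correct. The new runner must be at $a_{\ell+1}(i+1)$. Anchor $\ell+1$ is there if $f_\ell=0$, and runner $\ell+1$ is there if $f_\ell=1$. At an unvisited level, $a_\ell$, $a_{\ell+1}$ and $i_\ell$ do not change, while $i\bmod q^\ell$ increases by one. The invariant is therefore preserved. The program halts after round $R-1$, and its commands produce $k$ by Horner's rule.

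It remains to implement step 3. For a $q$-th root of unity, $[\kappa=1]=q^{-1}\sum_{j<q}\kappa^j$. One repetition of length $q$ evaluates this at all levels simultaneously. First square all runners $q-2$ times. Then set $h_\ell=1$ and repeat the following $q$ times, in order:

$$\kappa_\ell\leftarrow\zeta\kappa_\ell,\qquad h_\ell\leftarrow h_\ell-[\kappa_\ell=1],\qquad x\leftarrow x+h_\ell(x^2-x),$$

where $x$ ranges over the two registers of runner $\ell$. This makes $q-1-i_\ell$ further moves and restores $\kappa_\ell$.

The program has a bounded number of counted repetitions, nested at most two deep, and a bounded number of lines that act on all levels. By Lemma 8, its size is $O(m+\log^*q)$ and steps 1 to 3 take $O(q^3)$ time per round. Step 4 makes at most $\sum_\ell R/q^\ell\le2R$ visits in total. The running time is $O(q^3R)=O(q^4\log K)$. Lemma 7 completes the proof. □

## B Lower Bounds

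### B.1 Degrees and a fixed instance

Algebraic sets are complex and closures are Zariski closures. The degree of an algebraic set is the sum of the degrees of its irreducible components. We use two facts from Heintz [1983]: $\deg(Z\cap Z')\le\deg Z\deg Z'$, and taking the closure of a linear image does not increase degree. Applied to the graph of a map $G:\mathbb C^s\to\mathbb C^s$ of degree at most $\delta$, they give

$$\deg\overline{G(Z)}\le\delta^s\deg Z.\tag{6}$$

If $V$ is irreducible and $X$ is defined by equations of degree at most $E$, then the components $V'$ of $V\cap X$ satisfy

$$\sum_{V'}\deg V'\cdot E^{\dim V'}\le\deg V\cdot E^{\dim V}.\tag{7}$$

This is immediate if $V\subseteq X$. Otherwise, cut $V$ by one equation that does not vanish on it. The resulting components have dimension $\dim V-1$ and total degree at most $E\deg V$, and induction on dimension applies.

Throughout this appendix we fix the instance $\Sigma=I/(2\eta)$, $g=e_1/(2\eta)$. Then $w_k=(1-2^{-k})e_1$. Let $\phi$ be one minus the first readout coordinate, so a tracking network has $\phi=2^{-k_t}$ after loop $t$. By (2), one loop is a polynomial map of degree at most $3^L$ in $nW$ variables.

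### B.2 Counting instruction sequences

Let $F(\theta,y)=(\theta,F_\theta(y))$ be a polynomial map on $\mathbb C^J\times\mathbb C^s$. Let $h_\alpha$ be polynomials indexed by a finite alphabet $\mathcal A$. A point $z$ *spells* the word $\alpha_0\cdots\alpha_{T-1}$ if, for each $t<T$, the letter $\alpha_t$ is the only $\alpha$ with $h_\alpha(F^t(z))=0$.

**Lemma 9 (Few exact itineraries).** *Let $\Delta\ge2$ bound $|\mathcal A|$, $\deg F$ and $\sum_\alpha\deg h_\alpha$. The logarithm of the number of spelled words of length $T$ is*

$$O\!\left(\log\Delta\,\big(T^{1-1/(6s)}+(J+s)^2\sqrt T\big)\right),$$

*with an absolute constant.*

*Proof.* Put $Q=\lfloor T^{1/(6s)}\rfloor$. If $Q=1$, the trivial bound $\Delta^T$ suffices. Assume $Q\ge2$, and set $\ell_j=Q^j$ and $\ell=\ell_{3s}\le\sqrt T$. Let $\mathcal L_\theta$ be the set of words of length $\ell$ spelled by points with parameter $\theta$.

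*Step 1: a small dictionary of prefixes.* Fix $\theta$. Let $X_j\subseteq\mathbb C^s$ be defined by the equations $\prod_\alpha h_\alpha(F^t(\theta,y))=0$ for $t<\ell_j$. They have degree at most $\Delta^{\ell_j}$.

Suppose $(\theta,y)$ spells a word of $\mathcal L_\theta$. Put $V_{-1}=\mathbb C^s$. For $0\le j\le3s$, choose a component $V_j$ of $V_{j-1}\cap X_j$ that contains $y$. Define

$$c_j=\dim V_{j-1}-\dim V_j,\qquad \rho_i=\sum_{j\le i}c_jQ^{j-i}.$$

Then $\sum_jc_j\le s$ and $\sum_i\rho_i\le2s$. Among the $2s$ indices $s\le i<3s$, at most $s$ have $c_{i+1}>0$, and fewer than $s$ have $\rho_i>2$. Choose an index $i$ with neither property.

Now $V_i=V_{i+1}\subseteq X_{i+1}$. By irreducibility, for each $t<\ell_{i+1}$ some $h_\alpha\circ F^t$ vanishes on all of $V_i$. This $\alpha$ must be the letter spelled by $y$. Hence $V_i$ determines the first $Q\ell_i$ letters.

Given $c_0,\dots,c_i$, repeated use of (7) bounds the total degree of all possible $V_i$ by

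$$\Delta^{\sum_{j\le i}c_j\ell_j}=\Delta^{\rho_i\ell_i}\le\Delta^{2\ell_i}.$$

This also bounds their number. There are at most $\binom{4s}{s}\le2^{4s}\le\Delta^{2\ell_i}$ choices of $c_0,\dots,c_i$, since $\ell_i\ge2^s\ge2s$. We obtain sets $\mathcal D_i$ of at most $\Delta^{4\ell_i}$ words of length $Q\ell_i$, such that every word of $\mathcal L_\theta$ has a prefix in some $\mathcal D_i$.

*Step 2: long words.* Let $N_\theta(t)$ count the words of length $t$ whose contiguous subwords of length $\ell$ all belong to $\mathcal L_\theta$. We claim that

$$N_\theta(t)\le\Delta^{\ell+5t/Q}.\tag{8}$$

This is trivial for $t<\ell$. For $t\ge\ell$, removing a dictionary prefix and using induction gives

$$N_\theta(t)\le\sum_i\Delta^{4\ell_i}N_\theta(t-Q\ell_i)\le\Delta^{\ell+5t/Q}\sum_i\Delta^{-\ell_i}\le\Delta^{\ell+5t/Q}.$$

*Step 3: representative parameters.* For an irreducible closed $\Theta\subseteq\mathbb C^J$ and a word $\omega$ of length $\ell$, let $\Theta_\omega$ be the closure of $\{\theta\in\Theta:\omega\in\mathcal L_\theta\}$. The points of $\Theta\times\mathbb C^s$ that spell $\omega$ form an open subset of the set cut out there by $h_{\omega_t}\circ F^t=0$, $t<\ell$. Their closure is a union of components of that set. By (7) and projection,

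$$\deg\Theta_\omega\le\Delta^{\ell(J+s)}\deg\Theta.$$

Build a tree with root $\mathbb C^J$. The children of $\Theta$ are the components of all $\Theta_\omega\ne\Theta$. The depth is at most $J$, and the total degree grows by at most $\Delta^{\ell(J+s+1)}$ per level. The tree therefore has at most $(J+1)\Delta^{\ell J(J+s+1)}$ nodes.

By Chevalley's theorem, the set $\{\theta\in\Theta:\omega\in\mathcal L_\theta\}$ is constructible. If it is dense, it contains a nonempty open subset of $\Theta$. Each node thus has a point $\theta^*$ with $\omega\in\mathcal L_{\theta^*}$ whenever $\Theta_\omega=\Theta$.

Given any $\theta$, take a node $\Theta\ni\theta$ of least dimension. If $\omega\in\mathcal L_\theta$, then $\theta\in\Theta_\omega$, and minimality forces $\Theta_\omega=\Theta$. So $\mathcal L_\theta\subseteq\mathcal L_{\theta^*}$. Every spelled word of length $T$ is therefore counted by $N_{\theta^*}(T)$ for some node. Multiply (8) by the number of nodes and use $Q\ge T^{1/(6s)}/2$. □

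*Proof of Theorem 3.* Take $s=nW$. Let $\theta$ list all coefficients of the loop map and the readout, so $J+s\le CW^C$ for any head count. For a rule $\alpha(k)=ak+b$, put

$$h_\alpha=\phi\circ F-2^{-b}\phi^a.$$

At the state after loop $t\ge1$, this vanishes exactly when $k_{t+1}=\alpha(k_t)$. Lemma 9 applies with $\Delta$ depending only on $L$ and $\mathcal A$.

Choose $k_*\ge1$ so that distinct rules take distinct values at every $k\ge k_*$. The first clock value that is at least $k_*$ is bounded by a constant. The clock never decreases, so the state at that time spells the remaining rules. This value and this word determine the horizon. Summing over word lengths $0,\dots,T$, and adding the horizons below $k_*$, proves the bound. □

### B.3 A clock is determined by its beginning

**Lemma 10 (Dimension reduction).** *Let $z_t=F^t(z_0)$, where $F:\mathbb C^s\to\mathbb C^s$ has degree at most $\delta$. Suppose the orbit first leaves a hyperplane $X$ at time $\tau$. Let $Z\subseteq X$ be an algebraic set of dimension at most $e$ and degree at most $D$, where $D\ge\delta^s$, that contains $z_t$ for $a\le t<\tau$. Then some algebraic subset of $X$, of dimension less than $e$ and degree at most $D^{D+3}$, contains $z_t$ for $a+D\le t<\tau$.*

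*Proof.* Call a component $V$ of $Z$ *stable* if $\overline{F(V)}$ is also a component of $Z$. Let $Z'$ be the union of $Z\cap\overline{F(V)}$ over the other components. For such a $V$, the irreducible set $\overline{F(V)}$ either has dimension less than $e$ or is not contained in $Z$. Thus $\dim Z'<e$, and (6) gives $\deg Z'\le D^3$.

Let $a+D\le t<\tau$. Start from a component containing $z_{t-D}$ and follow its images while they are stable. If $D$ successive components were stable, one would recur and the orbit would stay in $X$ forever. So one of $z_{t-D+1},\dots,z_t$ lies in $Z'$. Consequently

$$z_t\in X\cap\bigcup_{j<D}\overline{F^j(Z')}.$$

This set has dimension less than $e$ and degree at most $D\cdot D^{D-1}\cdot D^3$. □

**Lemma 11 (Persistence).** *Put $D_0=\delta^s$, $D_{i+1}=D_i^{D_i+3}$ and $N=D_0+\dots+D_{s-1}$. A linear form that vanishes at $z_0,\dots,z_N$ vanishes on the entire orbit.*

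*Proof.* Otherwise its zero set $X$ is a hyperplane that the orbit first leaves at some $\tau>N$. Starting from $Z=X$, apply Lemma 10 a total of $s$ times. The resulting set is empty and contains $z_N$, a contradiction. □

*Proof of Theorem 4.* Run two tracking networks side by side on the fixed instance, starting after loop one. Apply Lemma 11 with $s=2nW$ and $\delta=3^L$ to the difference of their first readout coordinates. If their clocks agree through loop $N+1$, they agree for as long as both networks track GD.

The degree bound of Li et al. [2026, Theorem 3] gives $k_t\le3^{Lt}$. For each $t$, the value $k_t$ therefore has at most $(3^{L(N+1)}+1)^{N+1}$ possibilities. Since $D^{D+3}\le2^{2^D}$ for $D\ge4$, this number is at most $\operatorname{tow}(CW)$. Sum over $t\le T$. □

## C Classification of Clocks

### C.1 Every $\mathbb N$-rational sequence is a clock

Store the columns of several $(d+1)\times(d+1)$ matrices in $d+1$ tokens, together with the identity. One layer performs $P_a\leftarrow P_bP_c$ using two heads with key $e_j$. The first has value $P_be_j$ and query $P_ce_i$. The second has value $-P_ae_j$ and query $e_i$.

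Start with $P_0=B$ and $P_i=I$ for $i\ge1$. Using scratch matrices, a finite block simultaneously sets

$$P_i\leftarrow P_0^{v_i}\prod_{j\ge1}P_j^{M_{ij}}\quad(i\ge1),\qquad P_0\leftarrow I,$$

and then sets $P_{\rm out}\leftarrow\prod_{i\ge1}P_i^{u_i}$. After loop $t$ we have $P_i=B^{(M^{t-1}v)_i}$. By (1), the last column of $P_{\rm out}$ contains $w_{k_t}$.

### C.2 Every clock is $\mathbb N$-rational

Restrict to $\Sigma=\sigma I$ and $g=\sigma e_1$, and put $x=1-\eta\sigma$. Let $F$ be the loop map and $\gamma_t(x)$ the state after $t$ loops. With $\phi$ as before, $\phi(\gamma_t(x))=x^{k_t}$. This polynomial identity extends to all $x\in\mathbb C$.

*Step 1: an irreducible variety.* For $a,p\ge1$, let $Y_{a,p}$ be the closure of $\bigcup_{t\ge0}\gamma_{a+pt}(\mathbb C)$. By Noetherianity, choose $Y=Y_{a,p}$ minimal under inclusion, and put $G=F^p$. Then $\overline{G(Y)}=Y_{a+p,p}=Y$, so $G$ permutes the components of $Y$. Some power $G^e$ preserves a component containing $\gamma_a(\mathbb C)$. That component contains $Y_{a,pe}$, so it equals $Y$. Hence $Y$ is irreducible, and $G$ induces an endomorphism $G^*$ of the field $\mathbb C(Y)$.

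*Step 2: a lattice of functions.* Let $\Lambda\subseteq\mathbb C(Y)^\times$ be the group generated by the nonzero functions $f_j=\phi\circ F^j$, $j\ge0$. Since $G^*f_j=f_{j+p}$, the map $G^*$ preserves $\Lambda$. Each $f\in\Lambda$ restricts along $\gamma_{a+pt}$ to a power $x^{\nu_t(f)}$. The maps $\nu_t:\Lambda\to\mathbb Z$ are homomorphisms and satisfy $\nu_t(G^*f)=\nu_{t+1}(f)$. They are jointly injective because the curves are dense in $Y$.

Distinct elements $g_1,\dots,g_r\in\Lambda$ are linearly independent. Indeed, a linear relation forces two of their exponents to coincide on each curve. Then $\prod_{i<j}(g_i-g_j)$ vanishes on every curve and hence on $Y$, which is impossible in a field.

Multiplicatively independent elements of $\Lambda$ are therefore algebraically independent, so $\Lambda$ has rank at most $\dim Y$. Finitely many $\nu_t$ are then jointly injective, and $\Lambda$ is a finitely generated free abelian group.

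*Step 3: positivity.* Let $\mathcal O$ be the integral closure of $\mathbb C[Y]$ in $\mathbb C(Y)$, and put $\Lambda^+=\Lambda\cap\mathcal O$. This monoid contains every $f_j$ and is preserved by $G^*$.

The ring $\mathcal O$ is a normal Noetherian domain. A function belongs to it exactly when all its valuations at height-one primes are nonnegative. Only finitely many of these valuations are nonzero on the finitely generated group $\Lambda$. So $\Lambda^+$ is the set of lattice points in a rational polyhedral cone. By Gordan's lemma, it has finitely many monoid generators $g_1,\dots,g_r$. Write

$$G^*g_i=\prod_lg_l^{M_{il}},\qquad f_j=\prod_lg_l^{(u_j)_l}\quad(0\le j<p),$$

with nonnegative integer exponents. Put $v_i=\nu_0(g_i)$. Restricting an integral equation for $g_i$ along $\gamma_a$ shows that $x^{v_i}$ is integral over $\mathbb C[x]$, so $v_i\ge0$. It follows that

$$k_{a+pt+j}=u_j^\top M^tv\qquad(t\ge0,\ 0\le j<p).$$

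To merge the residue classes, take $p$ copies of $\mathbb Z^r$. Send each copy identically to the next, and send the last to the first by $M$. Start from $(v,0,\dots,0)$ and read out with $(u_0,\dots,u_{p-1})$. This represents $k_a,k_{a+1},\dots$. An earlier term can be prepended by adding a new starting coordinate that has this term as its readout weight and maps to the old starting vector. Doing so $a-1$ times proves Theorem 6. □

## D Demonstrations and an Unseen Query

Suppose the prompt supplies a fixed number $N$ of demonstrations $(x_j,y_j)$ and a query $x_q$. The readout must now be $x_q^\top w_k$ for the empirical least-squares objective. In this case,

$$B-I=-\frac\eta N\sum_{j=1}^N\binom{x_j}{0}\binom{x_j}{-y_j}^{\!\top}.$$

Add $N$ tokens that hold the demonstrations in new coordinates and are zero elsewhere. Start block 3 of Lemma 7 at zero. Add a third gate $\mu$, which the program opens once before any other command. A head with key $(x_j,-y_j)$, query $\mu e_i$ and value $-\frac\eta N(x_j,0)$ then fills block 3.

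Store $x_q$ and a prediction coordinate in the control token. Two heads from this token to itself subtract the old prediction and add $x_q^\top w_k$. This delays the clock by one loop. Theorem 2 thus holds with $N+d+1$ tokens and width $O(d+S)$.

For Theorems 3 and 4, use the prompt $x_j=e_1/\sqrt{2\eta}$, $y_j=1/\sqrt{2\eta}$, $x_q=e_1$, whose prediction is $1-2^{-k}$. The bound $k_t\le3^{Lt}$ follows from Li et al. [2026, Theorem 7]. The proofs are otherwise unchanged.
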